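\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\LB}{\mathcal{L}\times\mathcal{B}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Direct Proof of the Necessary Optimality Conditions for Optimal Control Problems with Equilibrium Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Guo and Ye proved that a local minimizer of an optimal control problem with equilibrium constraints is weakly stationary in the Fritz John sense. They assume Lipschitz and bounded slope conditions with integrable moduli, a radius compatible with the slope, and a local error bound. Their proof rests on the theory of necessary conditions for differential inclusions. We give a short proof, under the same hypotheses, that uses no optimality condition for any other dynamic problem. Ekeland's principle is applied once, to a residual with a barrier term. The adjoint arc is then given by an explicit formula, and one passage to the limit finishes the argument. Mordukhovich and strong stationarity follow under additional constraint qualifications. An example shows that quasi-normality in the control variable alone cannot replace the error bound.

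\medskip
\noindent{\bf Key Words.} Optimal control, equilibrium constraint, mixed constraint, bounded slope condition, weak stationarity, Ekeland's principle.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49K15, 49K21, 90C33.

\section{Introduction}

Fix an interval $T=[t_0,t_1]$. A control is a measurable function $u:T\to\R^m$, and an arc is an absolutely continuous function $x:T\to\R^n$. The optimal control problem with equilibrium constraints is
\[
\begin{array}{rrl}
{\rm (OCPEC)}\quad&\min& J(x,u):=\displaystyle\int_T F(t,x(t),u(t))\,dt+f(x(t_0),x(t_1))\\[8pt]
&{\rm s.t.}&\dot x(t)=\phi(t,x(t),u(t)),\quad u(t)\in U(t)\quad{\rm a.e.},\\[2pt]
&&g(t,x(t),u(t))\le0,\quad h(t,x(t),u(t))=0\quad{\rm a.e.},\\[2pt]
&&0\le G(t,x(t),u(t))\perp H(t,x(t),u(t))\ge0\quad{\rm a.e.},\\[2pt]
&&(x(t_0),x(t_1))\in E,
\end{array}
\]
where $g,h,G,H$ take values in $\R^{l_1},\R^{l_2},\R^l,\R^l$. Guo and Ye \cite{GY} introduced this model, which covers the control of differential complementarity systems \cite{PS}. Written as a system of inequalities, its constraints violate the Mangasarian--Fromovitz condition. It is therefore treated as a case of the problem
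\[
(P_s)\qquad \min\ J(x,u)\quad{\rm s.t.}\quad \dot x=\phi(t,x,u),\ \ (x,u)\in S(t)\ \ {\rm a.e.},\quad (x(t_0),x(t_1))\in E.
\]

The main result of \cite{GY} is Theorem 3.1 there (we use the numbering of the arXiv version). It gives Fritz John (FJ) type weak stationarity under Lipschitz, bounded slope, integrability and error bound hypotheses. Nearly all of its difficulty lies in the necessary conditions for $(P_s)$, which are due to Clarke and de Pinho \cite{CP} and are sharpened in \cite[Theorem 2.1]{GY}. Both papers convert $(P_s)$ into a family of differential inclusion problems. They apply Clarke's stratified necessary conditions \cite{C05} to each member, pass to the limit, and estimate the normal cone to the graph of the inclusion. Li and Ye \cite{LY} and Boccia, de Pinho and Vinter \cite{BPV} also reach mixed constraints through differential inclusions. The stratified conditions themselves are obtained by approximation from necessary conditions for unconstrained variational problems, which need a proof of their own; see \cite{C05,BBV,BV}. Ioffe \cite{I16} gave another proof of them by reduction to unconstrained minimization. In \cite{I19} he used such a reduction for a direct proof of the maximum principle without mixed constraints.

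In this paper we prove the conditions for $(P_s)$ directly, and deduce the theorem of Guo and Ye from them. We regard a measurable selection $(y,u)$ of $S$ as the unknown, and obtain $x$ by integrating $\phi(t,y,u)$. The mixed constraint then holds by construction and no differential equation has to be solved. The mismatch $x-y$, the endpoint error and the excess cost are measured together in one Hilbert norm $\Phi$. At a point supplied by Ekeland's principle $\Phi$ is positive, and the adjoint arc is defined by $\dot q=k(x-y)/\Phi$, where $k$ is the Lipschitz modulus. The one obstacle is that $(y,u)$ might touch the boundary of the tube on which the hypotheses hold. A barrier prevents this, and a pointwise comparison shows that the force exerted by the barrier tends to zero in $L^2$. The proof needs no auxiliary Bolza problem, relaxation theorem, trajectory approximation theorem or subdifferential calculus in function spaces. We do not treat general differential inclusions or pure state constraints, which several of the works above cover.

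The ingredients have precedents. Decoupling the state from a measurable copy by a quadratic penalty is Clarke's idea \cite{C93,C05}. Applying Ekeland's principle to a residual with a shifted cost goes back to \cite{C76}, and the Hilbert norm version is standard for smooth problems; see, e.g., \cite{Bo}. Step 2 of our proof is a small case of the passage from bounded slope to pseudo-Lipschitz continuity in \cite{C05}. Barriers are familiar from interior point methods; see, e.g., \cite{Ma}. What we believe to be new is their combination in a single functional, together with the estimate in Step 5.

Section 2 lists the tools and proves the conditions for $(P_s)$. Section 3 derives the stationarity conditions for the OCPEC. Section 4 gives a counterexample to one case of the Mordukhovich stationarity theorem \cite[Theorem 3.2]{GY}; the weak stationarity theorem is not affected.

\section{Preliminaries and the problem with a set constraint}

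We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $a_+$ for $\max\{a,0\}$, and $\nabla\Gamma$ for the transposed Jacobian of $\Gamma$. The indicator function $\iota_\Omega$ is $0$ on $\Omega$ and $+\infty$ elsewhere. Joint measurability refers to the product $\LB$ of the Lebesgue and Borel $\sigma$-algebras.

\subsection{Tools from variational analysis}

The proximal, limiting and Clarke normal cones are denoted by $\cN^P$, $\cN^L$ and $\cN^C={\rm cl}\co\cN^L$. The limiting subdifferential is $\partial^L$, and $\partial^C=\co\partial^L$ for locally Lipschitz functions. We use the following standard facts.

\begin{itemize}
\item[(V1)] {\it Finite-dimensional calculus} \cite[Chapters 8--10]{RW}. Let $\psi$ be lower semicontinuous (lsc) near $z$ and finite at $z$. If $z$ is a local minimizer, then $0\in\partial^L\psi(z)$. If $\theta$ is Lipschitz of rank $L$ near $z$, then $\partial^L(\psi+\theta)(z)\subseteq\partial^L\psi(z)+\partial^L\theta(z)$ and $\partial^L\theta(z)\subseteq L\B$. If $v^j\in\partial^L\psi(z^j)$ and $(z^j,\psi(z^j),v^j)\to(z,\psi(z),v)$, then $v\in\partial^L\psi(z)$. Also $\partial^L\iota_\Omega=\cN^L_\Omega$.

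\item[(V2)] {\it Ekeland's principle} \cite{Ek}. Let $P\ge0$ be lsc on a complete metric space with metric $\rho$, let $P(a_0)<\infty$, and let $\sigma>0$. Then there is a point $a$ that minimizes $P+\sigma\rho(\cdot,a)$ and satisfies $P(a)+\sigma\rho(a,a_0)\le P(a_0)$.

\item[(V3)] {\it Measurable selection} \cite[Theorems III.22 and III.23]{CV}. The projection onto $T$ of an $\LB$ measurable subset of $T\times\R^N$ is measurable. Over this projection, the subset contains the graph of a measurable function.
\end{itemize}

\begin{prop}\label{fermat}
Let $\psi$ be lsc near $z$ and finite at $z$. Near $z$, let $\chi$ be continuously differentiable and let the restriction of $\theta$ to ${\rm dom}\,\psi$ be Lipschitz of rank $L$. If $z$ locally minimizes $\psi+\chi+\theta$ on ${\rm dom}\,\psi$, then
\[
-\nabla\chi(z)\in\partial^L\psi(z)+L\B .
\]
\end{prop}
\begin{proof}
Extend the restriction of $\theta$ to a Lipschitz function of rank $L$ on the whole space, and apply (V1).
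\end{proof}

\subsection{Local error bounds}

Let $D$ and $\Lambda$ be closed sets, let $\Gamma$ be strictly differentiable, and put $\Omega:=\{z\in D:\Gamma(z)\in\Lambda\}$. This system has a {\it local error bound} at $\bar z\in\Omega$ if, for some $\tau>0$,
\[
\dist_\Omega(z)\le\tau\dist_\Lambda(\Gamma(z))\quad\mbox{for all $z\in D$ near $\bar z$}.
\]
The next result is known \cite[Proposition 3.4]{IO}. We include its short proof.

\begin{prop}\label{cone}
If there is a local error bound at $\bar z$, then
$\cN^L_\Omega(\bar z)\subseteq\nabla\Gamma(\bar z)\,\cN^L_\Lambda(\Gamma(\bar z))+\cN^L_D(\bar z)$.
\end{prop}
\begin{proof}
Let $v^j\in\cN^P_\Omega(z^j)$ with $(z^j,v^j)\to(\bar z,v)$. For some $c_j\ge0$, the point $z^j$ minimizes $\chi_j(z):=c_j|z-z^j|^2-\langle v^j,z\rangle$ on $\Omega$. For large $j$, the function $\chi_j$ is Lipschitz of rank $L:=|v|+1$ near $z^j$. Comparing $z$ with a nearest point of $\Omega$ shows that $z^j$ locally minimizes $\chi_j+L\dist_\Omega$. By the error bound it also locally minimizes $\chi_j+\psi$, where $\psi:=L\tau\dist_\Lambda\circ\,\Gamma+\iota_D$. Thus $v^j\in\partial^L\psi(z^j)$, and so $v\in\partial^L\psi(\bar z)$. Now use the sum rule, the chain rule, and the inclusion $\partial^L\dist_\Lambda\subseteq\cN^L_\Lambda$ at points of $\Lambda$.
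\end{proof}

\subsection{Necessary conditions for $(P_s)$}

In this subsection $F$, $\phi$ and the graph of $S$ are $\LB$ measurable, the sets $S(t)$ and $E$ are closed, and $f$ is locally Lipschitz.

Let $R:T\to(0,+\infty]$ be measurable. An admissible pair $z^*=(x^*,u^*)$ of finite cost is a {\it local minimizer of radius $R$} if, for some $\epsilon>0$, it minimizes $J$ among the admissible pairs with
\[
|x(t)-x^*(t)|\le\epsilon,\quad |u(t)-u^*(t)|\le R(t)\ \ {\rm a.e.},\qquad\int_T|\dot x-\dot x^*|\,dt\le\epsilon .
\]
Set $S_*(t):=\{(x,u)\in S(t):|x-x^*(t)|\le\epsilon,\ |u-u^*(t)|\le R(t)\}$. The following is Assumption 2.1 of \cite{GY}.

\begin{assu}\label{ass}
There are measurable functions $k_x^\phi,k_u^\phi,k_x^F,k_u^F\ge0$ and $k_S>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] For almost every $t$ and all $(x,u),(x',u')\in S_*(t)$,
\begin{align*}
|\phi(t,x,u)-\phi(t,x',u')|&\le k_x^\phi(t)|x-x'|+k_u^\phi(t)|u-u'|,\\
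|F(t,x,u)-F(t,x',u')|&\le k_x^F(t)|x-x'|+k_u^F(t)|u-u'|.
\end{align*}
\item[\rm(ii)] {\rm(Bounded slope.)} For almost every $t$, if $z\in S_*(t)$ and $(\alpha,\beta)\in\cN^P_{S(t)}(z)$, then $|\alpha|\le k_S(t)|\beta|$.
\item[\rm(iii)] The functions $k_x^\phi$, $k_x^F$ and $k_S(k_u^\phi+k_u^F)$ are integrable, and $R\ge\eta k_S$ a.e.\ for some constant $\eta>0$.
\end{itemize}
\end{assu}

\begin{thm}\label{abstract}
Let $z^*=(x^*,u^*)$ be a local minimizer of radius $R$ for $(P_s)$, and let Assumption \ref{ass} hold. Then there are $\lambda_0\in\{0,1\}$ and an arc $p$ such that, with
\begin{equation}\label{ell}
\ell_t(z):=\lambda_0F(t,z)-\langle p(t),\phi(t,z)\rangle,
\end{equation}
the following conditions hold:
\begin{itemize}
\item[\rm(a)] $(\lambda_0,p(t))\ne0$ for all $t\in T$;
\item[\rm(b)] $(p(t_0),-p(t_1))\in\lambda_0\partial^Lf(x^*(t_0),x^*(t_1))+\cN^L_E(x^*(t_0),x^*(t_1))$;
\item[\rm(c)] $\dot p(t)\in\co\{w:(w,0)\in\partial^L(\ell_t+\iota_{S(t)})(z^*(t))\}$ for almost every $t$;
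\item[\rm(d)] for almost every $t$, $\ell_t(z^*(t))\le\ell_t(x^*(t),v)$ whenever $(x^*(t),v)\in S(t)$ and $|v-u^*(t)|<R(t)$.
\end{itemize}
\end{thm}

When $\ell_t$ is Lipschitz near $z^*(t)$, the sum rule turns (c) into the Euler inclusion of \cite[Theorem 2.1]{GY}.

\begin{proof}
{\bf Step 1: Normalization.}
We may take $\epsilon\le\min\{1,\eta\}$. Define the integrable function
\[
k:=1+k_x^\phi+k_x^F+k_S(k_u^\phi+k_u^F).
\]
Use $x-x^*(t)$ and $(u-u^*(t))/k_S(t)$ as new variables, and subtract from $\phi$, $F$ and $f$ their values along $z^*$. This divides $R$ by $k_S$ and multiplies the $u$-components of normals and subgradients by $k_S$, so the conclusions are unchanged. We may therefore assume that
\[
z^*=0,\quad\phi(t,0)=0,\quad F(t,0)=0,\quad f(0)=0,\quad k_S=1,\quad R\ge\epsilon,
\]
and that $\phi(t,\cdot)$ and $F(t,\cdot)$ are Lipschitz of rank $k(t)$ on $S_*(t)$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(\mu)$ and $L^2(\mu)$, where $d\mu:=k\,dt$. Statements about a fixed $t$ are meant for almost every $t$.

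For $z=(y,u)\in\R^n\times\R^m$, put
\[
d_t(z):=\min\Big\{\epsilon-|y|,\ R(t)-|u|,\ \frac1{1+|z|}\Big\},\qquad Z(t):=\{z\in S(t):d_t(z)>0\}.
\]
The function $d_t$ is Lipschitz of rank $1$, with $d_t\le1$ and $d_t(0)=\epsilon$. The set $Z(t)$ lies in $S_*(t)$ and is relatively open in $S(t)$. Hence the bounded slope inequality $|\alpha|\le|\beta|$ extends to limiting normals at points of $Z(t)$, and we get
\begin{equation}\label{slope}
z\in Z(t),\quad(w,0)\in\cN^L_{S(t)}(z)+L\B\quad\Longrightarrow\quad|w|\le2L .
\end{equation}
Define the barrier $b_t:=d_t^{-6}$ on $Z(t)$ and $b_t:=+\infty$ elsewhere. It is jointly measurable, and it is lsc in $z$ because $S(t)$ is closed.

\medskip
\noindent{\bf Step 2: Feasible points over nearby states.}
We claim that if $(0,v)\in Z(t)$ and $4|x|<d_t(0,v)$, then
\begin{equation}\label{near}
\mbox{there is $u$ with }\ (x,u)\in Z(t)\ \mbox{ and }\ |(x,u)-(0,v)|\le4|x| .
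\end{equation}
Let $(y,u)$ minimize the coercive function $3|y-x|+|u-v|$ on $S(t)$. The minimum is at most $3|x|$. Hence $|y|+|u-v|\le4|x|$, and so $(y,u)\in Z(t)$. If $y\ne x$, Proposition \ref{fermat} gives $(w,0)\in\cN^L_{S(t)}(y,u)+\B$ with $|w|=3$, contrary to \eqref{slope}. Thus $y=x$.

\medskip
\noindent{\bf Step 3: The penalized problem.}
Let $\sigma\in(0,1)$ be small. The letter $C$ denotes constants independent of $\sigma$ and $t$. We work in the complete metric space $E\times L^1(\mu;\R^{n+m})$, with metric $\rho:=|e'-e|+\|z'-z\|_1$. For $e=(e_0,e_1)\in E$ and $z=(y,u)$ with $z(t)\in Z(t)$ a.e., define
\begin{gather*}
x(t):=e_0+\int_{t_0}^t\phi(s,z(s))\,ds,\qquad I:=f(e)+\int_TF(t,z(t))\,dt,\\
\Phi:=\Big((I+\sigma^5)_+^2+|x(t_1)-e_1|^2+\|x-y\|_2^2\Big)^{1/2},\qquad
P(e,z):=\Phi+\sigma^5\int_Tb_t(z(t))\,d\mu .
\end{gather*}
Put $P:=+\infty$ at all other points. For two pairs with $P$ finite and with $e,e'$ in a fixed bounded set, the Lipschitz conditions give
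\begin{equation}\label{lip}
\max_T|x'-x|+\int_T|\dot x'-\dot x|\,dt+|I'-I|\le C\rho .
\end{equation}

The functional $P$ is lsc. Indeed, take a convergent sequence along which $P$ is bounded, and pass to a subsequence converging a.e. Fatou's lemma applies to the barrier term, and shows in particular that the limit takes values in $Z(t)$ a.e. The term $\Phi$ converges, by \eqref{lip} and the bound $|y|\le\epsilon$.

Since $P(0,0)\le C\sigma^5$, Ekeland's principle gives a pair $(e,z)$ that minimizes $P+\sigma\rho(\cdot,(e,z))$ and satisfies
\begin{equation}\label{ekeland}
|e|+\|z\|_1\le C\sigma^4,\qquad\int_Td_t(z(t))^{-6}\,d\mu\le C .
\end{equation}
From now on $x,y,u,I,\Phi$ refer to this pair. By \eqref{lip}, for small $\sigma$,
\[
\max_T|x|+\int_T|\dot x|\,dt\le C\sigma^4\le\epsilon/8 .
\]
If $\Phi$ were zero, $(x,u)$ would be an admissible pair of cost $I\le-\sigma^5$, contradicting local optimality. So $\Phi>0$, and we can define a number $\lambda\ge0$ and an arc $q$ by
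\[
\lambda:=\frac{(I+\sigma^5)_+}{\Phi},\qquad q(t_1):=\frac{e_1-x(t_1)}{\Phi},\qquad\dot q:=\frac{k\,(x-y)}{\Phi}.
\]
By construction,
\begin{equation}\label{norm}
\lambda^2+|q(t_1)|^2+\|\dot q/k\|_2^2=1 .
\end{equation}
In particular $\lambda+\max_T|q|\le C$. Put $\ell^\sigma_t:=\lambda F(t,\cdot)-\langle q(t),\phi(t,\cdot)\rangle$.

\medskip
\noindent{\bf Step 4: Pointwise minimization.}
Let $(e',z')$ be another pair with $P$ finite and $|e'-e|\le1$. Write $\Delta$ for the increments from $(e,z)$ to $(e',z')$, and $\rho$ for the distance between the two pairs. We use the elementary inequalities
\[
\Phi'-\Phi\le\frac{\Phi'^2-\Phi^2}{2\Phi},\qquad(a+\Delta I)_+^2\le(a_++\Delta I)^2,\qquad|\Delta x-\Delta y|^2\le2|\Delta x|^2+2|\Delta y|^2 .
\]
Expanding the squares in $\Phi'^2$ and using \eqref{lip}, we find, with $M:=C/\Phi$,
\[
\Phi'-\Phi\le\lambda\Delta I-\langle q(t_1),\Delta x(t_1)-\Delta e_1\rangle+\int_T\langle\dot q,\Delta x-\Delta y\rangle\,dt+\frac{\|\Delta y\|_2^2}{\Phi}+M\rho^2 .
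\]
Integrate $\langle\dot q,\Delta x\rangle$ by parts, and note that
\[
-\langle\dot q,\Delta y\rangle+\frac k\Phi|\Delta y|^2=\frac k\Phi\langle y'-y,\,y'-x\rangle .
\]
The minimality of $(e,z)$ now gives
\begin{equation}\label{var}
0\le\lambda\Delta f-\langle(q(t_0),-q(t_1)),\Delta e\rangle+\sigma|\Delta e|+\int_T\big[Q_t(z'(t))-Q_t(z(t))\big]\,dt+M\rho^2,
\end{equation}
where, for a point $z'=(y',u')\in Z(t)$,
\[
Q_t(z'):=\ell^\sigma_t(z')+k(t)\Big[\frac{\langle y'-y(t),\,y'-x(t)\rangle}{\Phi}+\sigma^5b_t(z')+\sigma|z'-z(t)|\Big].
\]

We claim that
\begin{equation}\label{point}
z(t)\ \mbox{ minimizes $Q_t$ on $Z(t)$ for almost every $t$.}
\end{equation}
Otherwise (V3) provides a set $A$ of positive measure and a measurable $\zeta(t)\in Z(t)$ with $Q_t(\zeta(t))<Q_t(z(t))$ on $A$. Shrinking $A$, we may assume that for some integer $j\ge1$,
\[
Q_t(\zeta(t))-Q_t(z(t))\le-k(t)/j,\qquad b_t(\zeta(t))+|\zeta(t)-z(t)|\le j\qquad(t\in A).
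\]
Choose a subset of $A$ of small $\mu$-measure $s>0$. Take $z'=\zeta$ on this subset, $z'=z$ elsewhere, and $e'=e$. Then \eqref{var} gives $0\le-s/j+Mj^2s^2$, which is false for small $s$.

The quadratic term of $Q_t$ vanishes both at $y'=y(t)$ and at $y'=x(t)$. Hence \eqref{point} implies that, for every $z'\in Z(t)$ of the form $(x(t),u')$,
\begin{equation}\label{compare}
\ell^\sigma_t(z(t))+k(t)\sigma^5b_t(z(t))\le\ell^\sigma_t(z')+k(t)\big[\sigma^5b_t(z')+\sigma|z'-z(t)|\big].
\end{equation}

\medskip
\noindent{\bf Step 5: The barrier force is small.}
Write $d:=d_t(z(t))$. Since $|x(t)|\le\epsilon/8$, \eqref{near} with $v=0$ gives a point $z'=(x(t),u')\in Z(t)$ with $|z'|\le\epsilon/2$. Then $d_t(z')\ge\epsilon/2$. Inserting $z'$ in \eqref{compare} and dividing by $k(t)$, we get
\[
\sigma^5d^{-6}\le C(1+|z(t)|)\le C/d,\qquad\mbox{hence}\qquad\sigma/d\le C .
\]
On $S(t)$ near $z(t)$, the function $\sigma^5b_t+\sigma|\cdot-z(t)|$ is Lipschitz of rank
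\[
r(t):=7\sigma^5d^{-7}+\sigma=7\sigma(\sigma/d)^4d^{-3}+\sigma\le C\sigma d^{-3}.
\]
The second estimate in \eqref{ekeland} therefore gives
\begin{equation}\label{force}
\|r\|_2\le C\sigma .
\end{equation}

By \eqref{point}, $z(t)$ is a local minimizer of $Q_t$ on $S(t)$. The quadratic term of $Q_t$ has gradient $(-\dot q(t),0)$ at $z(t)$. The remaining terms are Lipschitz on $S(t)$ near $z(t)$, of rank $k(\lambda+|q|+r)$. Proposition \ref{fermat} with $\psi=\iota_{S(t)}$, together with \eqref{slope}, yields
\begin{equation}\label{adj}
|\dot q|\le2k\,(\lambda+|q|+r)\quad{\rm a.e.}
\end{equation}

\medskip
\noindent{\bf Step 6: The limit.}
We now display the dependence on $\sigma$. By \eqref{ekeland}, \eqref{norm} and \eqref{force}, there is a sequence $\sigma\to0$ along which $\lambda_\sigma\to\lambda_0$, $q_\sigma(t_1)$ converges, $\dot q_\sigma/k$ converges weakly in $L^2(\mu)$, and $z_\sigma\to0$ and $r_\sigma\to0$ a.e. Then $q_\sigma$ converges pointwise and boundedly to an arc $p$, and the weak limit of $\dot q_\sigma/k$ is $\dot p/k$. Define $\ell_t$ by \eqref{ell}. On $S_*(t)$, the difference $\ell^\sigma_t-\ell_t$ is Lipschitz with a rank that tends to $0$, and it vanishes at the origin.

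{\it Transversality.} Take $z'=z_\sigma$ in \eqref{var}, and apply Proposition \ref{fermat} with $\psi=\lambda_0f+\iota_E$ and $\theta=(\lambda_\sigma-\lambda_0)f+\sigma|\cdot-e_\sigma|$. This gives
\[
(q_\sigma(t_0),-q_\sigma(t_1))\in\partial^L(\lambda_0f+\iota_E)(e_\sigma)+o(1)\B .
\]
Since $e_\sigma\to0$, (b) follows from (V1).

{\it Euler inclusion.} Apply Proposition \ref{fermat} to \eqref{point} again, now with $\psi=\ell_t+\iota_{S(t)}$. For almost every fixed $t$ we get
\[
(\dot q_\sigma(t),0)\in\partial^L(\ell_t+\iota_{S(t)})(z_\sigma(t))+o(1)\B .
\]
The sequence $\dot q_\sigma(t)$ is bounded by \eqref{adj}. Let $W(t)$ be the compact set of its cluster points. By (V1) and \eqref{adj}, each $w\in W(t)$ satisfies
\[
(w,0)\in\partial^L(\ell_t+\iota_{S(t)})(0),\qquad|w|\le2k(t)(\lambda_0+|p(t)|).
\]
By Mazur's lemma, $\dot p$ is the a.e.\ limit of convex combinations of later and later terms of the sequence $\dot q_\sigma$. The distance from $\dot q_\sigma(t)$ to the compact convex set $\co W(t)$ tends to $0$, so $\dot p(t)\in\co W(t)$. This proves (c), and also $|\dot p|\le2k(\lambda_0+|p|)$ a.e.

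{\it Weierstrass condition.} Fix $t$ outside the null set discarded so far, and let $(0,v)\in S(t)$ with $|v|<R(t)$. Then $(0,v)\in Z(t)$. By \eqref{near} there are points $z'_\sigma=(x_\sigma(t),u'_\sigma)\in Z(t)$ converging to $(0,v)$. Insert them in \eqref{compare} and drop the nonnegative barrier term on the left. Since $b_t(z'_\sigma)$ stays bounded, the limit is $\ell_t(0)\le\ell_t(0,v)$. This is (d).

{\it Nontriviality.} Suppose that $\lambda_0=0$ and that $p$ vanishes at some point. Then $p\equiv0$ by Gronwall's inequality. Now \eqref{norm}, \eqref{adj}, \eqref{force} and dominated convergence give
\[
1\le\lambda_\sigma^2+|q_\sigma(t_1)|^2+4\big\|\lambda_\sigma+|q_\sigma|+r_\sigma\big\|_2^2\longrightarrow0,
\]
a contradiction. This proves (a). Finally, if $\lambda_0>0$, divide $(\lambda_0,p)$ by $\lambda_0$.
\end{proof}

\section{Necessary optimality conditions for the OCPEC}

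\begin{assu}\label{basic}
The functions $F,\phi$ are $\LB$ measurable. The functions $g,h,G,H$ are measurable in $t$ and strictly differentiable in $(x,u)$. The multifunction $U$ is measurable with closed values, $E$ is closed, and $f$ is locally Lipschitz. For almost every $t$, the functions $F(t,\cdot)$ and $\phi(t,\cdot)$ are Lipschitz near $z^*(t)$.
\end{assu}

\begin{rem}
This is Assumption 3.1 of \cite{GY}, with two conventions of that paper written out. Its error bound condition is defined only for closed $U(t)$. The Clarke subdifferential in its conclusion is defined only for locally Lipschitz functions. We impose no condition on the rank or on the neighborhood in the last sentence of the assumption.
\end{rem}

Put $\Gamma:=(g,h,-G,-H)$ and
\[
\Lambda:=\R^{l_1}_-\times\{0\}\times\{(a,b)\in\R^l_-\times\R^l_-:\langle a,b\rangle=0\}.
\]
The OCPEC is $(P_s)$ with
\begin{equation}\label{S}
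S(t):=\{z\in\R^n\times U(t):\Gamma(t,z)\in\Lambda\}.
\end{equation}
This multifunction has closed values and a measurable graph. With all functions evaluated at $(t,z^*(t))$, define
\begin{gather*}
I_t^-:=\{i:g_i<0\},\qquad\cI_t^{00}:=\{i:G_i=H_i=0\},\\
\cI_t^{+0}:=\{i:G_i>0=H_i\},\qquad\cI_t^{0+}:=\{i:G_i=0<H_i\}.
\end{gather*}
Let $K^W(t)$ be the convex cone of all $\xi=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ such that
\[
\lambda^g\ge0,\qquad\lambda^g_i=0\ \ (i\in I_t^-),\qquad\lambda^G_i=0\ \ (i\in\cI_t^{+0}),\qquad\lambda^H_i=0\ \ (i\in\cI_t^{0+}).
\]
Define two subsets of it by
\begin{align*}
K^M(t)&:=\{\xi\in K^W(t):\ \lambda^G_i,\lambda^H_i>0\mbox{ or }\lambda^G_i\lambda^H_i=0,\mbox{ for each }i\in\cI_t^{00}\},\\
K^S(t)&:=\{\xi\in K^W(t):\ \lambda^G_i,\lambda^H_i\ge0\mbox{ for each }i\in\cI_t^{00}\}.
\end{align*}
Up to the order of coordinates, $\Lambda$ is a product of half-lines, points, and copies of the union of the two nonpositive half-axes of $\R^2$. Computing normals factor by factor gives
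\begin{equation}\label{KM}
\cN^L_\Lambda(\Gamma(t,z^*(t)))=K^M(t).
\end{equation}

We can now prove the main theorem, \cite[Theorem 3.1]{GY}.

\begin{thm}\label{main}
Let $z^*=(x^*,u^*)$ be a local minimizer of radius $R$ for the OCPEC, and let Assumptions \ref{ass} and \ref{basic} hold with $S$ as in \eqref{S}. Suppose that, for almost every $t$, the system \eqref{S} has a local error bound at $z^*(t)$. Then there are $\lambda_0\in\{0,1\}$, an arc $p$ and a measurable function $\xi=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ with the following properties. The nontriviality, transversality and Weierstrass conditions {\rm(a)}, {\rm(b)} and {\rm(d)} of Theorem \ref{abstract} hold. Moreover, for almost every $t$ we have $\xi(t)\in K^W(t)$ and, with $\ell_t$ as in \eqref{ell},
\begin{equation}\label{euler}
(\dot p(t),0)\in\partial^C\ell_t(z^*(t))+\nabla_{x,u}\Gamma(t,z^*(t))\,\xi(t)+\{0\}\times\cN^C_{U(t)}(u^*(t)).
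\end{equation}
\end{thm}
\begin{proof}
Take $\lambda_0$ and $p$ from Theorem \ref{abstract}. By the sum rule, Proposition \ref{cone} and \eqref{KM},
\[
\partial^L(\ell_t+\iota_{S(t)})(z^*(t))\subseteq\partial^C\ell_t(z^*(t))+\nabla_{x,u}\Gamma(t,z^*(t))\,K^W(t)+\{0\}\times\cN^C_{U(t)}(u^*(t)).
\]
The right-hand side is convex, so it contains $(\dot p(t),0)$ by Theorem \ref{abstract}(c).

It remains to choose $\xi(t)$ measurably. The matrix $\nabla_{x,u}\Gamma(t,z^*(t))$ and the index sets depend measurably on $t$. The multifunctions $\partial^C\ell_t(z^*(t))$ and $\cN^C_{U(t)}(u^*(t))$ are measurable by \cite[14.12, 14.26, 14.56]{RW}. Here 14.56 is applied to the lsc hull of $\max\{\ell_t,\ell_t(z^*(t))-1\}$, which is a normal integrand by (V3) and agrees with $\ell_t$ near $z^*(t)$. Thus the decompositions of $(\dot p(t),0)$ as in \eqref{euler}, with $\xi\in K^W(t)$, form an $\LB$ measurable set, and (V3) gives a measurable selection.
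\end{proof}

By the Weierstrass condition, for almost every $t$ the point $u^*(t)$ is a local minimizer of
\begin{equation}\label{mpec}
\min_{u\in U(t)}\ \ell_t(x^*(t),u)\quad{\rm s.t.}\quad\Gamma(t,x^*(t),u)\in\Lambda .
\end{equation}
This finite-dimensional problem supplies the second set of multipliers in the following notions from \cite{GY}.

\begin{defi}
The pair $z^*$ is {\it FJ type W-stationary} if the conclusions of Theorem \ref{main} hold. It is {\it FJ type M-stationary} if, in addition, there is a measurable $\xi'$ such that, for almost every $t$, $\xi'(t)\in K^M(t)$ and
\begin{equation}\label{second}
0\in\partial^L\big[\ell_t(x^*(t),\cdot)\big](u^*(t))+\nabla_u\Gamma(t,z^*(t))\,\xi'(t)+\cN^L_{U(t)}(u^*(t)).
\end{equation}
It is {\it FJ type S-stationary} if this holds with $K^S(t)$ in place of $K^M(t)$.
\end{defi}

The next two results are \cite[Theorem 3.2(a),(b)]{GY} and \cite[Theorem 3.3]{GY}. In both, $z^*$ is a local minimizer of radius $R$ for the OCPEC, and Assumptions \ref{ass} and \ref{basic} hold.

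\begin{cor}\label{M}
The pair $z^*$ is FJ type M-stationary if, for almost every $t$, one of the following holds.
\begin{itemize}
\item[\rm(a)] The system \eqref{S} has a local error bound at $z^*(t)$, and \eqref{mpec} satisfies at $u^*(t)$ a constraint qualification for M-stationarity, that is, one under which local minimality implies \eqref{second} with a multiplier in $K^M(t)$.
\item[\rm(b)] The map $\Gamma(t,\cdot)$ is affine and $U(t)$ is a finite union of polyhedra.
\end{itemize}
\end{cor}
\begin{proof}
A multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz \cite{Ro}. Hence, in case (b), both \eqref{S} and the constraint system of \eqref{mpec} have local error bounds. By (V1), Proposition \ref{cone} and \eqref{KM}, the second error bound is a constraint qualification for M-stationarity. So (b) implies (a). Under (a), Theorem \ref{main} applies and \eqref{second} is solvable for almost every $t$. A measurable $\xi'$ is selected as before.
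\end{proof}

Call a component of $\Gamma$ {\it active} if it vanishes at $(t,z^*(t))$. The inactive components are negative there.

\begin{cor}\label{Sstat}
Suppose that, for almost every $t$, $U(t)=\R^m$, the functions $F(t,\cdot)$ and $\phi(t,\cdot)$ are strictly differentiable at $z^*(t)$, and the $u$-gradients of the active components of $\Gamma$ are linearly independent at $z^*(t)$. Then $z^*$ is FJ type S-stationary with $\xi'=\xi$.
\end{cor}
\begin{proof}
Fix $t$, and let $\Gamma_A$ consist of the active components of $\Gamma(t,\cdot)$. For $z$ near $z^*(t)$, let $w$ be a nearest point of $\Lambda$ to $\Gamma(t,z)$. Since $\Gamma_A$ is a submersion, there is $z'$ with $\Gamma_A(z')=w_A$ and $|z'-z|\le\tau|\Gamma_A(z)-w_A|$, where $\tau$ does not depend on $z$. The inactive components of both $w$ and $\Gamma(t,z')$ are negative, so $z'\in S(t)$. This is the local error bound, and Theorem \ref{main} applies. The $u$-part of \eqref{euler} is \eqref{second} with $\xi'=\xi$.

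The signs are found as in finite dimensions \cite{SS}. Let $i\in\cI_t^{00}$. The implicit function theorem gives a differentiable curve $v(s)$ with $v(0)=u^*(t)$ along which $G_i(t,x^*(t),v(s))=s$ and all other active components vanish. This curve is feasible for \eqref{mpec} for small $s\ge0$. Hence
\[
0\le\frac{d}{ds}\Big|_{s=0}\ell_t(x^*(t),v(s))=-\frac{d}{ds}\Big|_{s=0}\langle\xi(t),\Gamma(t,x^*(t),v(s))\rangle=\lambda^G_i(t).
\]
In the same way $\lambda^H_i(t)\ge0$.
\end{proof}

\section{An example}

Case (c) of \cite[Theorem 3.2]{GY} asserts M-stationarity when the conditions of Corollary \ref{M} are replaced by quasi-normality of \eqref{mpec} at $u^*(t)$. Its proof takes this condition, which involves only $u$, to imply the error bound in $(x,u)$. The following example shows that this case fails as stated.

Let $T=[0,1]$, $n=1$ and $m=2$. Take $U(t)=\R^2$, $E=\R^2$, $f=0$, $\phi=0$, no equality constraints, and
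\[
F=-x-u_1,\qquad g=\big(u_1,\ x^2(x+u_1)\big),\qquad G=u_2,\qquad H=1 .
\]
Then $S(t)=\{(x,u):u_1\le0,\ x+u_1\le0,\ u_2=0\}$, so $z^*=0$ is a global minimizer. Every normal to $S(t)$ has the form $(a,a+c,\gamma)$ with $a,c\ge0$. Thus Assumptions \ref{ass} and \ref{basic} hold, with $k_S=1$ and $R=+\infty$.

Quasi-normality of \eqref{mpec} excludes any nonzero $\xi\in K^M(t)$ with $\nabla_u\Gamma\,\xi=0$ for which there is a sequence $u^j\to0$ satisfying $\xi_i\Gamma_i(t,0,u^j)>0$ whenever $\xi_i\ne0$. Here $\xi\in K^M(t)$ forces $\lambda^H=0$, and $\nabla_u\Gamma\,\xi=0$ forces $\lambda^g_1=\lambda^G=0$. Since $g_2(t,0,\cdot)\equiv0$, the sequence condition forces $\lambda^g_2=0$. So quasi-normality holds.

On the other hand, $\nabla_x\Gamma(t,0)=0$, so \eqref{euler} requires $\dot p=-\lambda_0$. Transversality requires $p(0)=p(1)=0$. Hence $\lambda_0=0$ and $p\equiv0$, and $z^*$ is not even FJ type W-stationary. The error bound in $(x,u)$ must therefore be assumed alongside quasi-normality, as in Corollary \ref{M}(a).

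\end{document}
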